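# A Support Identifying Stochastic Gradient Method for Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many stochastic gradients are needed to find the sparsity pattern of the solution of a strongly convex $l_1$-regularized problem. Suppose the solution has $s$ non-zero components out of $p$, strict complementarity holds with margin $\gamma$, and the gradient of the smooth part has smoothness of order $m\ge1$. Then the answer is of order $\gamma^{-2}\ln p+s\gamma^{-2/m}$, up to logarithmic factors in the second term. Guarantees based on the Euclidean error require $s\gamma^{-2}$. The upper bound is attained by a one-pass method that evaluates one gradient per sample. The lower bound holds for all estimators, including those that store the whole sample. For $m>2$ the usual batch solution does not attain it. Without strict complementarity, our method computes a rounding threshold that makes no false selections and is optimal up to logarithmic factors.

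## 1 Introduction

Sparse regression is often used to learn which variables matter, in addition to making predictions. Its basic model is the composite optimization problem

$$\min_{x\in\mathbb R^p}\ \phi(x)\equiv f(x)+\lambda\|x\|_1, \tag{1}$$

where $\lambda>0$ and $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. We write $\kappa=L/\mu$, denote the solution by $x^*$, and use $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. The function $f$ is accessed through stochastic gradients $G(x,\xi)$, with a new independent sample $\xi$ in every call. We assume that

$$\mathbb E\exp\langle a,G(x,\xi)-\nabla f(x)\rangle\le \exp(\sigma^2\|a\|^2/2)\quad\text{for all } a,x\in\mathbb R^p. \tag{2}$$

Thus $\sigma^2$ bounds the variance in one direction, and the total variance may be $p\sigma^2$.

Lin, Chen and Peña [13] designed an accelerated stochastic method whose output comes directly from a shrinkage step. They hoped that such a method could be stopped early and its non-zero components read as the relevant variables. The alternative is to round a dense output, and they noted that the right threshold is unclear. Their theorems concern the objective value. In their experiments, the batch solution generally had more exact zeros than the stochastic methods. This leaves three questions. How early can the pattern be read? What is the right rounding threshold? Is batch learning inherently better at this task?

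Much is now known about eventual identification. Lee and Wright [10] proved it for the dual averaging method of Xiao [20]. Duchi and Ruan [4] studied it together with asymptotic efficiency in fixed dimension. Sun et al. [18] and Dai et al. [3] gave iteration bounds. These quantitative analyses conclude that the pattern is right once a Euclidean error falls below the margin $\gamma$ of strict complementarity.

Euclidean errors are well understood, both for sparse problems [1, 6] and instance by instance [7]. After $N$ samples they cannot in general be smaller than a multiple of $(\sigma/L)\sqrt{s/N}$. Any argument of this kind therefore needs $N\gtrsim s\sigma^2/(L\gamma)^2$. Qin and Liang [15] observed numerically that the entrywise error predicts identification better. For linear regression under irrepresentability conditions, support recovery was analyzed by Wainwright [19] in the batch setting and by Steinhardt et al. [17] in the streaming setting. We know of no matching upper and lower bounds for (1).

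Two definitions are needed to state our results. Let $S_t(z)_i=\operatorname{sign}(z_i)(|z_i|-t)_+$ be the shrinkage operator, and put

$$\tau=\lambda/L,\qquad g=\nabla f/L,\qquad z^*=x^*-g(x^*),$$

so that $x^*=S_\tau(z^*)$. Let $J$ be the support of $x^*$, let $P$ be the coordinate projection onto $J$, and let $s=\max\{1,|J|\}$.

**Definition 1.** *The margin of component $i$ is $\gamma_i=\big||z_i^*|-\tau\big|$. It equals $|x_i^*|$ if $i\in J$, and $(\lambda-|\nabla_if(x^*)|)/L$ otherwise.*

**Definition 2.** *Let $m\ge1$, $k=\lceil m\rceil-1$ and $\rho>0$. We write $f\in\mathcal F^m$ if, in addition to the assumptions above, the derivatives of $g$ satisfy, for all $x,y$,*

$$\|g^{(j)}(x)\|\le\rho^{1-j}\quad(1\le j\le k),\qquad \|g^{(k)}(x)-g^{(k)}(y)\|\le\rho^{1-m}\|x-y\|^{m-k}.$$

The class $\mathcal F^1$ imposes nothing new. Ridge-regularized logistic regression with sub-Gaussian features satisfies (2) and belongs to every $\mathcal F^m$, with constants that do not depend on $p$.

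Suppose all margins are at least $\gamma$. For fixed $m$ and $\kappa$, we show that the number of samples needed to find $J$ is

$$N^*=\frac{\sigma^2}{L^2}\left(\frac{\ln p}{\gamma^2}+\frac{s}{\gamma^{2/m}\rho^{2-2/m}}\right) \tag{3}$$

(see Corollary 1 and Theorem 3). The upper bound loses a constant factor in the first term and a polylogarithmic factor in the second, and it has a polylogarithmic additive term.

So when $m=1$, no method reveals the pattern substantially earlier than rounding an accurate solution does. When $m>1$, it can be found polynomially earlier. For example, let $\gamma\asymp s^{-1/2}$, which is the largest possible order when $\|x^*\|$ is bounded. Up to logarithms, Euclidean arguments need $s^2$ samples. The batch solution can fail with order $s^{3/2}$ samples (see Proposition 3). Our method needs $s^{1+1/m}$.

Without any assumption on the margins, the method computes a valid rounding threshold (see Theorem 2). If $d$ components have margins near or below the noise level, this threshold is, up to logarithmic factors,

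$$v\sqrt{1+d}+\Psi(s),\qquad\text{where}\quad v=\frac{\sigma}{L\sqrt N},\quad \Psi(s)=\rho\left(\frac{v\sqrt s}{\rho}\right)^m. \tag{4}$$

Both terms are necessary (see Theorem 3).

The exponent $m$ in (4) is familiar from the estimation of smooth functionals, developed by Nemirovski [14] and by Koltchinskii and Zhilova [9]. We borrow from Koltchinskii and Li [8] the idea of evaluating Taylor terms at independent estimates. For smooth estimating equations in the batch setting, Lin et al. [12] use the jackknife to reach dimensions of order $N^{2/3}$. Our lower bounds adapt constructions from [2, 11, 14].

The upper bound faces different difficulties. The solution map of (1) is unknown and non-smooth, the available estimates are biased, and each sample supplies only one gradient.

Section 2 derives the algorithm, and Section 3 analyzes its entrywise error. Section 4 treats the rounding threshold. Section 5 gives the lower bounds and the comparison with batch learning. Throughout, $C$ and $c$ denote positive constants that depend only on $m$ and $\kappa$ and may change from line to line. We are given a point $x_0$ and a number $R\ge\max\{\rho,\|x_0-x^*\|\}$.

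## 2 Stochastic gradient algorithm

An estimate of $x^*$ has Euclidean error about $v\sqrt s$. The linear effect of this error on one component is only about $v$. Its nonlinear effects, however, can put a bias of order $v^2s/\rho$ into a single component. We remove this bias order by order, using three lemmas.

The first says that shrinkage is linear within the margins, and that errors outside them are not amplified.

**Lemma 1.** *For all $w,e\in\mathbb R^p$,*

$$\|S_\tau(z^*+w+e)-x^*-Pw\|\le\Big(\sum_i(|w_i|-\gamma_i)_+^2\Big)^{1/2}+\|e\|.$$

*Proof.* The $i$th component of $S_\tau(z^*+w)-x^*-Pw$ is a 1-Lipschitz function of $w_i$ that vanishes for $|w_i|\le\gamma_i$. Moreover, $S_\tau$ is nonexpansive. □

The algorithm spends $N$ calls at one pilot point $\bar x$ and uses small batches elsewhere. For a parameter $\omega\in(0,1]$, put

$$n=\lceil\omega N\rceil,\qquad \nu=v/\sqrt\omega,\qquad \delta=\omega\nu,\qquad T=\lceil2\kappa\ln(2+R/\delta)\rceil.$$

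Each occurrence of $\widehat g(x)$ denotes the average of $n$ new stochastic gradients at $x$, divided by $L$. Given the past, its error satisfies (2) with $\nu$ in place of $\sigma$.

Let $B_j=g^{(j)}(\bar x)/j!$. By Definition 2,

$$\Big\|g(\bar x+w)-g(\bar x)-\sum_{j=1}^kB_j[w,\dots,w]\Big\|\le\rho(\|w\|/\rho)^m. \tag{5}$$

We estimate the Taylor terms by high-order finite differences, a device used in stochastic approximation since Fabian [5]. Let $l_{ij}$ be the coefficient of $t^j$ in the $i$th Lagrange basis polynomial for the nodes $0,\dots,k$. Define

$$\widehat B_j(w)=\omega^j\sum_{i=0}^kl_{ij}\,\widehat g(\bar x+iw/\omega),\qquad 1\le j\le k.$$

The long step $w/\omega$ reduces the noise by a factor of at least $1/\omega$.

**Lemma 2.** *If $\Delta_0,\dots,\Delta_k$ are the errors of these $k+1$ evaluations, then*

$$\Big\|\widehat B_j(w)-B_j[w,\dots,w]-\omega^j\sum_il_{ij}\Delta_i\Big\|\le C\omega\rho\Big(\frac{\|w\|}{\omega\rho}\Big)^m.$$

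*Proof.* Interpolation recovers exactly the coefficients of the degree $k$ Taylor polynomial of $t\mapsto g(\bar x+tw/\omega)$. Bound the remainder at each node by (5). □

The third lemma is the classical formula for the polar form of a polynomial [16]. It replaces powers of one estimate by products of different estimates. For a nonempty set $A\subseteq\{1,\dots,k\}$, let

$$\pi_A=(-1)^{k-|A|}\frac{|A|^k}{k!},\qquad w_A=\frac1{|A|}\sum_{i\in A}w_i.$$

**Lemma 3.** *If $B$ is a symmetric $j$-linear map and $1\le j\le k$, then*

$$\sum_A\pi_AB[w_A,\dots,w_A]=\binom kj^{-1}\sum_{i_1<\dots<i_j}B[w_{i_1},\dots,w_{i_j}].$$

*Proof.* We have $|A|^kB[w_A,\dots,w_A]=\sum_{(i_1,\dots,i_k)\in A^k}B[w_{i_1},\dots,w_{i_j}]$. By inclusion and exclusion, the signed sum over $A$ retains exactly the tuples that are permutations of $1,\dots,k$. Each $j$-element set occupies the first $j$ positions in $j!(k-j)!$ of them. □

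---

**Algorithm 1** Support Identifying Gradient Algorithm

**Input:** $x_0,R,L,\mu,\sigma,k$, the main batch size $N$, and parameters $\omega\in(0,1]$ and $q\ge2$.

1. Set $t_0=\nu\sqrt{2q}$. For $t=1,\dots,T$, set $z_t=x_{t-1}-\widehat g(x_{t-1})$ and $x_t=S_{\tau+t_0}(z_t)$. Put $\bar x=x_T$ and $\bar z=z_T$.
2. Let $b$ be the average of $N$ new stochastic gradients at $\bar x$, divided by $L$.
3. Set $\widehat z=\mathrm{Solve}(b+\mathrm{Correct}(k))$.

**Output:** $\widehat z$ and $\widehat x=S_\tau(\widehat z)$.

**Solve$(c)$:** Set $y_0=\bar x$. For $t=1,\dots,T$, set

$$z_t=y_{t-1}-c-\widehat B_1(y_{t-1}-\bar x),\qquad y_t=S_\tau(z_t).$$

Return $z_T$.

**Correct$(h)$:** If $h=1$, return $0$. Otherwise, for $i=1,\dots,k$, use new samples to compute

$$\begin{aligned}
c_i&=\mathrm{Correct}(h-1),\\
y_i'&=S_\tau\big(\mathrm{Solve}((1-\omega)b+\omega\widehat g(\bar x)+c_i)\big),\\
y_i''&=S_\tau\big(\mathrm{Solve}(b+c_i)\big),\\
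w_i&=\big(y_i'-(1-\omega)y_i''\big)/\omega-\bar x.
\end{aligned}$$

Return $\sum_A\pi_A\sum_{j=2}^k\widehat B_j(w_A)$.

---

The routine Solve performs a proximal Newton step at $\bar x$. The routine Correct estimates the Taylor terms that this step omits. Every call of Solve relies mainly on the accurate vector $b$, which keeps its noise small relative to the margins. The linear effect of the noise in $b$ then cancels in $w_i$, so the leading errors of $w_1,\dots,w_k$ are independent.

The algorithm makes at most $N+CTn$ oracle calls and stores at most $C$ vectors. We first record the accuracy of Step 1.

**Lemma 4.** *With probability at least $1-2pTe^{-q}$, we have $\|\bar x-x^*\|\le3\kappa t_0\sqrt s$ and*

$$\bar z=z^*+\bar u+\bar e,\qquad \|\bar u\|_\infty\le t_0,\qquad\|\bar e\|\le3\kappa t_0\sqrt s.$$

*Proof.* With this probability, all evaluation errors $\Delta_t$ in Step 1 satisfy $\|\Delta_t\|_\infty\le t_0$. The map $x\mapsto x-g(x)$ is $(1-1/\kappa)$-Lipschitz. Hence $z_t=z^*-\Delta_t+e_t$ with $\|e_t\|\le(1-1/\kappa)\|x_{t-1}-x^*\|$.

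The vector $S_{\tau+t_0}(z^*-\Delta_t)$ vanishes outside $J$ and differs from $x^*$ by at most $2t_0$ in each component of $J$. So $\|x_t-x^*\|\le\|e_t\|+2t_0\sqrt s$. Sum this recursion and use $(1-1/\kappa)^TR\le\delta\le t_0$. □

## 3 Convergence of the entrywise error

Let $m>1$, and let $\bar\Delta=b-g(\bar x)$ be the error of the main batch. Define

$$H=g'(x^*),\qquad\Lambda=-\big(I-(I-H)P\big)^{-1},\qquad\zeta=\Lambda\bar\Delta.$$

Since $\|I-H\|\le1-1/\kappa$, we have $\|\Lambda\|\le\kappa$ and $\|\Lambda^{-1}\|\le2$. In components,

$$\zeta_J=-H_{JJ}^{-1}\bar\Delta_J,\qquad \zeta_{J^c}=H_{J^cJ}H_{JJ}^{-1}\bar\Delta_J-\bar\Delta_{J^c}.$$

This is the error one would have if the support were known and $f$ were quadratic. It corresponds to the primal-dual witness of [19].

Given a tolerance $\eta\in(0,1)$ and a failure probability $\alpha\in(0,1)$, we choose

$$q=C_1\ln\frac{3p(1+R/v)}{\alpha\eta},\qquad\omega=(\eta/q)^2,\qquad\Gamma=\omega^{-(2m+3+1/(m-1))}, \tag{6}$$

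where $C_1$ is a sufficiently large constant depending on $m$ and $\kappa$. For fixed $\eta$, the factor $\Gamma$ is polylogarithmic. The amount by which $\zeta$ overshoots the margins is measured by

$$D=\Big(\sum_i(|\zeta_i|+\eta v-\gamma_i)_+^2\Big)^{1/2}.$$

**Theorem 1.** *Let $f\in\mathcal F^m$ with $m>1$, and choose the parameters by (6). Algorithm 1 makes at most $(1+\eta)N+\Gamma$ oracle calls. With probability at least $1-\alpha$, the conclusions of Lemma 4 hold, $\|\zeta\|_\infty\le\kappa v\sqrt{2q}$, and the following implication holds. If $v\sqrt s+D\le\rho/\Gamma$, then*

$$\widehat z=z^*+\zeta+u+e,\qquad\|u\|_\infty\le\eta v,\qquad\|e\|\le\Gamma\big(\Psi(s)+D\big). \tag{7}$$

The proof separates errors that are small in each fixed direction from errors that are small in norm. For a random vector $u$, let

$$[u]=q^{-1/2}\sup_{\|a\|=1}\big(\mathbb E|\langle a,u\rangle|^q\big)^{1/q},$$

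where the expectation is conditional on Steps 1 and 2. This seminorm has four properties.

- (F1) Multiplying $u$ by an indicator does not increase $[u]$.
- (F2) If a random matrix $A$ is independent of $u$ and $\|A\|\le K$, then $[Au]\le K[u]$.
- (F3) $\mathrm{Prob}(\|u\|_\infty>3\sqrt q\,[u])\le pe^{-q}$.
- (F4) The error $\Delta$ of any evaluation $\widehat g$ in Step 3 satisfies $[\Delta]\le C\nu$.

The first is immediate. The others follow from conditioning on $A$, from Markov's inequality, and from (2), respectively.

Let $\bar H=g'(\bar x)$. Define $\bar\Lambda$ and $\bar\zeta=\bar\Lambda\bar\Delta$ as above, with $\bar H$ in place of $H$. The ideal input to Solve is $c^*=g(x^*)-\bar H(x^*-\bar x)$. Put

$$r=\nu\sqrt{qs}+D/\omega,\qquad\chi=\frac r{\omega\rho},\qquad\epsilon_h=D+\delta+\omega\rho\chi^{\min\{h+1,m\}}.$$

In the next two propositions we fix an outcome of Steps 1 and 2 for which

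$$\|\bar x-x^*\|\le Cr,\quad\|P\bar\zeta\|\le Cr,\quad\|\bar\zeta-\zeta\|_\infty\le C\delta\sqrt q,\quad\max\{\chi,\chi^{m-1}\}\le\omega. \tag{8}$$

Since $\omega\rho\chi=r$, the last condition gives $\epsilon_h\le3\omega r$ for all $h\ge1$.

We call an event *likely* if its conditional probability is at least $1-CpTe^{-q}$. The random vectors in the decompositions below depend only on the samples used to compute the quantity being decomposed. Both propositions are proved in the Appendix.

**Proposition 1.** *Fix $\vartheta\in[0,1]$ and $1\le h\le k$. Suppose $c=c^*+\vartheta\bar\Delta+u+e$, where $[u]\le C\delta$ and the event $\|e\|\le C\epsilon_h$ is likely. Let $z=\mathrm{Solve}(c)$. Then there is a random vector $u'$ with $[u']\le C\delta$ for which the following bounds are likely:*

$$\|z-z^*-\vartheta\bar\zeta-u'\|\le C\epsilon_h,\qquad\|S_\tau(z)-x^*-P(\vartheta\bar\zeta+u')\|\le C\epsilon_h.$$

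**Proposition 2.** *For $1\le h\le k$, we have $g(\bar x)+\mathrm{Correct}(h)=c^*+u+e$, where $[u]\le C\delta$ and the event $\|e\|\le C\epsilon_h$ is likely.*

The number of applications of these propositions is bounded in terms of $k$, and their constants do not depend on $C_1$. We may therefore choose $C_1$ last. In particular, $\omega\le C_1^{-2}$ and $\delta\sqrt q\le\eta v/\sqrt{C_1}$ absorb any of these constants.

*Proof of Theorem 1.* By (6), $T\le Cq$. For large $C_1$, this gives $CTn\le\eta N+\Gamma$ and $CpTe^{-q}\le\alpha$. It thus suffices to prove the assertions outside an event of probability $CpTe^{-q}$.

Assume the conclusions of Lemma 4. Given Step 1, the vector $\bar\Delta$ satisfies (2) with $v$ in place of $\sigma$. Outside an event of probability $6pe^{-q}$, we therefore have

$$\|\zeta\|_\infty,\ \|\bar\zeta\|_\infty\le\kappa v\sqrt{2q},\qquad\|\bar\zeta-\zeta\|_\infty\le\|\bar\Lambda-\Lambda\|\,v\sqrt{2q}.$$

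The first two conditions in (8) follow.

Now suppose $v\sqrt s+D\le\rho/\Gamma$. Since $r\le(v\sqrt s+D)/\omega$, we have $\chi\le1/(\omega^2\Gamma)$, which gives the last condition in (8). Definition 2 then yields

$$\|\bar\Lambda-\Lambda\|\le\kappa^2\|\bar H-H\|\le C(r/\rho)^{\min\{1,m-1\}}\le C\omega.$$

This gives the third condition, because $\omega v\le\delta$.

Apply Proposition 2 with $h=k$, and then Proposition 1 with $\vartheta=1$. Since $k+1\ge m$, these and (F3) show that it is likely that $\widehat z=z^*+\zeta+u+e$, where

$$\|u\|_\infty\le C\delta\sqrt q,\qquad\|e\|\le C(\delta+D+\omega\rho\chi^m).$$

Move a part of $e$ of norm at most $C\delta$ into $u$. We still have $\|u\|_\infty\le\eta v$. Finally, since $D\le\rho$,

$$\omega\rho\chi^m\le\omega^{1-2m}\rho\Big(\frac{v\sqrt s+D}\rho\Big)^m\le2^m\omega^{1-2m}\big(\Psi(s)+D\big).$$

This proves (7). □

Under strict complementarity, the output has the right pattern without any rounding. Let $\Lambda_i$ denote the $i$th row of $\Lambda$.

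**Corollary 1.** *Under the assumptions of Theorem 1, let $\eta\le1/5$ and suppose that $\gamma_i\ge\gamma$ for all $i$, where $0<\gamma\le\rho$. If*

$$N\ge\frac{\sigma^2}{L^2}\max\left\{\frac{2\ln(2p/\alpha)}{(1-4\eta)^2}\max_i\frac{\|\Lambda_i\|^2}{\gamma_i^2},\ \ \frac{\Gamma^2}{\eta^2}\,\frac s{\gamma^{2/m}\rho^{2-2/m}}\right\}, \tag{10}$$

*then with probability at least $1-2\alpha$,*

$$\operatorname{sign}(\widehat x)=\operatorname{sign}(x^*)\qquad\text{and}\qquad\|\widehat x-x^*-P\zeta\|_\infty\le\eta v+\Gamma\Psi(s).$$

*Proof.* By (2) and the first term in (10), with probability at least $1-\alpha$ we have $|\zeta_i|\le(1-4\eta)\gamma_i$ for all $i$. Since $\|\Lambda_i\|\ge1/2$, the same term gives $v\le2\gamma_i$. Hence $D=0$.

The second term gives $v\sqrt s\le\rho/\Gamma$ and $\Gamma\Psi(s)\le\eta\gamma$. By (7), $|\widehat z_i-z_i^*|\le(1-\eta)\gamma_i$ for all $i$. So the signs agree and $\widehat x-x^*=P(\widehat z-z^*)$. □

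The algorithm does not need to know $s$ or the margins. Since $\|\Lambda_i\|\le\kappa$, Corollary 1 gives the upper bound in (3) for $m>1$. For fixed $\alpha$ and $\eta$, the factor $\Gamma$ can be taken polylogarithmic in $pR/\gamma$, because $\sigma$ may be replaced by any larger number.

For $m=1$, Step 1 with $\omega=1$ is enough. By Lemma 4, $S_\tau(\bar z)$ has the right signs when $4\kappa t_0\sqrt s<\gamma$. This holds for $N\ge Cqs\sigma^2/(L\gamma)^2$, at a cost of $TN$ calls.

Corollary 1 also describes the values of the non-zero components. Fix $L,\mu,\sigma,\rho,R$ and $\alpha$, let $p$ be polynomial in $N$, and take $\eta=1/\ln N$. If (10) holds and $s\le N^{1-1/m}/(\ln N)^C$, then $\widehat x-x^*=P\zeta+o(N^{-1/2})$ in every component, using $(1+o(1))N$ calls. This extends to growing dimension the type of linear expansion that underlies the efficiency theory of [4].

## 4 Choice of the rounding threshold

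In practice the margins are unknown and may be zero. We now compute an entrywise error bound from the run itself. Keep the parameters (6), let $\beta_0=2\kappa v\sqrt{2q}$, and form the counts

$$\widehat s=1+\#\{i:|\bar z_i|\ge\tau-9\kappa t_0\},\qquad\widehat d=\#\{i:\big||\widehat z_i|-\tau\big|\le4\Gamma\beta_0\}.$$

If $2\beta_0\sqrt{2\widehat s}>\rho/\Gamma$, set $\widehat\beta=\infty$. Otherwise set

$$\widehat\beta=\beta_0+2\Gamma\Big(\Psi(2\widehat s)+\beta_0\sqrt{\widehat d}\Big).$$

Write $d(t)=\#\{i:\gamma_i<t\}$.

**Theorem 2.** *Let $f\in\mathcal F^m$ with $m>1$. There is $\Gamma_1=\omega^{-C}$ such that both of the following hold with probability at least $1-\alpha$.*

*(a) $\|\widehat z-z^*\|_\infty\le\widehat\beta$.*

*(b) If $d=d(\Gamma_1v)$ satisfies $v\sqrt{s+d}\le\rho/\Gamma_1$, then $\widehat\beta\le\Gamma_1\big(v\sqrt{1+d}+\Psi(s)\big)$.*

*Proof.* We work on the event of Theorem 1. Put $d_0=d(\beta_0)$. Since $\|\zeta\|_\infty+\eta v\le\beta_0$, we have $D\le\beta_0\sqrt{d_0}$.

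(a) By Lemma 4, at most $s/4$ indices have $|\bar e_i|>6\kappa t_0$. Since $\beta_0\le2\kappa t_0$, every other index in $J\cup\{i:\gamma_i<\beta_0\}$ is counted in $\widehat s$. Hence $s\le2\widehat s$ and $d_0\le2\widehat s$. So if $\widehat\beta$ is finite, the hypothesis of (7) holds.

An index with $\gamma_i<\beta_0$ is counted in $\widehat d$ unless $|e_i|>2\Gamma\beta_0$. Therefore

$$\sqrt{d_0}\le\sqrt{\widehat d}+\frac{\|e\|}{2\Gamma\beta_0}.$$

Substitution in (7) gives $\|e\|\le\Gamma\big(\Psi(2\widehat s)+\beta_0\sqrt{\widehat d}\big)+\|e\|/2$. Together with $\|\zeta+u\|_\infty\le\beta_0$, this proves (a).

(b) Take $\Gamma_1v>\max\{16\kappa t_0,6\Gamma\beta_0\}$. An index counted in $\widehat s$ has $|z_i^*|\ge\tau-16\kappa t_0$ or $|\bar e_i|>6\kappa t_0$. So $\widehat s\le3(s+d)$, and $\widehat\beta$ is finite if the exponent in $\Gamma_1$ is large enough.

An index counted in $\widehat d$ has $\gamma_i\le6\Gamma\beta_0$ or $|e_i|>\Gamma\beta_0$. By (7),

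$$\beta_0\sqrt{\widehat d}\le\beta_0\sqrt d+\|e\|/\Gamma\le2\beta_0\sqrt d+\Psi(s).$$

Finally, $\Psi(2\widehat s)\le C(\Psi(s)+v\sqrt d)$, because $v\sqrt d\le\rho$. These bounds prove (b). □

On this event, every variable with $|\widehat x_i|>\widehat\beta$ belongs to $J$ and has the right sign. Every variable with $|\widehat z_i|<\tau-\widehat\beta$ lies outside $J$. These two rules decide every variable with $\gamma_i>2\widehat\beta$. If the algorithm is repeated with $N=2^j$ and failure probability $\alpha/(2j^2)$ for $j=1,2,\dots$, then all reports are simultaneously correct with probability at least $1-\alpha$. The user may thus stop at any time.

## 5 Lower bounds and comparison with batch learning

In this section $\kappa\ge2$ and $G(x,\xi)=\nabla f(x)+\xi$ with $\xi\sim N(0,\sigma^2I)$. An *estimator* receives a point $x_0$ within distance $\rho$ of $x^*$, together with the entire functions

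$$x\mapsto f(x)+\langle\xi_j,x\rangle,\qquad j=1,\dots,N.$$

Its memory and computation are unrestricted. Every stochastic gradient method with $N$ calls is an estimator, and so is every batch method with $N$ samples. Here $s$ denotes an upper bound on $|J|$.

**Theorem 3.** *For every $m\ge1$ there is $c>0$ with the following properties.*

*(a) Let $2\le s\le p$, $p\ge4$ and $0<\gamma\le\min\{\tau,c\rho\}$. Suppose an estimator finds $J$ with probability at least $3/4$ for every $f\in\mathcal F^m$ with $|J|\le s$ and all margins at least $\gamma$. Then $N\ge cN^*$, with $N^*$ as in (3).*

*(b) Let $2\le d\le s\le p$ and $v\sqrt{s\ln s}\le c\min\{\tau,\rho\}$. Consider the functions $f\in\mathcal F^m$ with $|J|\le s$ and $d(\tau)\le d$. No estimator distinguishes, with probability at least $3/4$ on each such function, between*

$$x_1^*=0\qquad\text{and}\qquad x_1^*\ge c\Big(v\sqrt{d/\ln d}+\Psi(s)\Big).$$

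*Proof.* The proof is given in Appendix A.3. □

Part (a) completes the proof of (3). Part (b) shows that the bound in Theorem 2(b) is optimal up to logarithmic factors once $\Gamma_1v\le\tau$.

The batch solution minimizes $\phi(x)+\langle\bar\xi,x\rangle$, where $\bar\xi$ is the sample mean. The next result shows that it cannot benefit from smoothness beyond $m=2$. From now on, we fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$, and we put $a=3L/4$.

**Proposition 3.** *Let $m\ge1$, $2\le s\le p$ and $0<\gamma\le\tau$. There is $f\in\mathcal F^m$ with $|J|\le s$ and all margins at least $\gamma$ for which the batch solution has a wrong sign pattern with probability at least $1/3$ whenever*

$$\frac{Cs\sigma^2}{L^2\rho^2}\le N\le\frac{s\sigma^2}{CL^2\gamma\rho}.$$

*Proof.* Write $y=(x_2,\dots,x_s)$ and $Q(x)=x_1\|y\|^2\psi(\|x\|^2)$. Let $x^\circ$ equal $\tau$ in components $2,\dots,s$ and zero elsewhere. Define

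$$f(x)=\frac a2\|x-x^\circ\|^2-(\lambda-L\gamma)x_1-\lambda\sum_{i=2}^sx_i-c_0L\rho^2Q\Big(\frac{x-x^\circ}\rho\Big).$$

The derivatives of $Q$ have bounds that do not depend on the dimension. So $f\in\mathcal F^m$ for a small constant $c_0$. The solution is $x^\circ$, and all its margins are at least $\gamma$.

Let $W=\|(\bar\xi_2,\dots,\bar\xi_s)\|^2/a^2$. If the batch solution has the right signs, its components $2,\dots,s$ equal $\tau-\bar\xi_i/a$. Its optimality condition in the first component then requires

$$L\gamma+\bar\xi_1\ge c_0(L/\rho)\,W\,\psi(W/\rho^2).$$

This fails if $\bar\xi_1\le0$ and $\gamma\rho/c_0<W\le\rho^2/4$. The variable $9W/(16v^2)$ is chi-squared with $s-1$ degrees of freedom and is independent of $\bar\xi_1$. In the stated range of $N$, with $C$ large, the condition on $W$ has probability at least $2/3$. □

## 6 Conclusions

We have characterized the sample complexity of finding the sparsity pattern of (1), and the size of the best rounding threshold. Smoothness decides how much earlier the pattern can be found than a solution whose Euclidean error is below the margin. A one-pass stochastic gradient method matches the best batch procedure up to logarithmic factors, and it can need polynomially fewer samples than the usual batch solution.

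The results assume strong convexity and concern the $l_1$-norm. We have not optimized the constants or the power of the logarithm in $\Gamma$, and we make no claim about numerical performance. Group and nuclear norms need further work, because their shrinkage operators are curved even within the margins.

## A Appendix

### A.1 Proof of Proposition 1

*Proof.* By Lemma 2 and (F4),

$$\widehat B_1(y_{t-1}-\bar x)=\bar H(y_{t-1}-\bar x)+V_t+E_t,$$

where $[V_t]\le C\delta$ and $\|E_t\|\le C\omega\rho\big(\|y_{t-1}-\bar x\|/(\omega\rho)\big)^m$. The definition of $c^*$ gives

$$z_t-z^*=(I-\bar H)(y_{t-1}-x^*)-\vartheta\bar\Delta-u-V_t-e-E_t.$$

Define $u_0=0$ and $u_t=(I-\bar H)Pu_{t-1}-u-V_t$. The matrix $\bar H$ is fixed by the conditioning. So $[u_t]\le(1-1/\kappa)[u_{t-1}]+C\delta$, and hence $[u_t]\le C\delta$ for all $t$.

By (F3), it is likely that $\|u_t\|_\infty\le C\delta\sqrt q$ for all $t\le T$ and that $\|e\|\le C\epsilon_h$. We work on this event. By (8) and the choice of $C_1$,

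$$\|P(\vartheta\bar\zeta+u_t)\|\le Cr,\qquad|(\vartheta\bar\zeta+u_t)_i|\le|\zeta_i|+\eta v\quad\text{for all }i. \tag{11}$$

Put

$$e_t=z_t-z^*-\vartheta\bar\zeta-u_t,\qquad a_t=\|y_t-x^*-P(\vartheta\bar\zeta+u_t)\|.$$

Then $a_0\le Cr$. Lemma 1 and (11) give $a_t\le D+\|e_t\|$ for $t\ge1$. Since $\bar\zeta=(I-\bar H)P\bar\zeta-\bar\Delta$, we have

$$e_t=(I-\bar H)\big(y_{t-1}-x^*-P(\vartheta\bar\zeta+u_{t-1})\big)-e-E_t.$$

Moreover, $\|y_{t-1}-\bar x\|\le a_{t-1}+Cr$ and $D+\omega\rho\chi^m\le\epsilon_h$. Therefore, for a constant $K$,

$$D+\|e_t\|\le\left(1-\frac1\kappa+K\Big(\frac{a_{t-1}}{\omega\rho}\Big)^{m-1}\right)a_{t-1}+K\epsilon_h. \tag{12}$$

Choose a constant $K'\ge6\kappa K$ with $a_0\le K'r$. Suppose $a_{t-1}\le K'r$. By (8) and the choice of $C_1$,

$$K\Big(\frac{a_{t-1}}{\omega\rho}\Big)^{m-1}\le K(K')^{m-1}\omega\le\frac1{2\kappa}.$$

Since $\epsilon_h\le3r$, inequality (12) gives $a_t\le K'r$. By induction, the coefficient of $a_{t-1}$ in (12) is at most $1-1/(2\kappa)$ for every $t$. Consequently,

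$$\max\{a_T,\|e_T\|\}\le e^{-T/(2\kappa)}K'r+2\kappa K\epsilon_h\le C\epsilon_h,$$

where we used $r\le\rho\le R$ and $e^{-T/(2\kappa)}R\le\delta$. Take $u'=u_T$. □

### A.2 Proof of Proposition 2

*Proof.* Let $w^*=x^*-\bar x$. By (5) and (8),

$$\Big\|c^*-g(\bar x)-\sum_{j=2}^kB_j[w^*,\dots,w^*]\Big\|\le C\rho(r/\rho)^m\le C\omega\rho\chi^m. \tag{13}$$

The sum in (13) has norm at most $Cr^2/\rho\le C\omega\rho\chi^2$. This proves the case $h=1$, with $u=0$.

Assume the claim for some $h<k$, and consider the $i$th pass of the loop in $\mathrm{Correct}(h+1)$. By the induction hypothesis and (F4), the two inputs to Solve satisfy the hypothesis of Proposition 1, with $\vartheta=1-\omega$ and $\vartheta=1$ respectively. So there are vectors $u_i',u_i''$ with $[u_i'],[u_i'']\le C\delta$ for which it is likely that

$$\|y_i'-x^*-(1-\omega)P\bar\zeta-Pu_i'\|\le C\epsilon_h,\qquad\|y_i''-x^*-P\bar\zeta-Pu_i''\|\le C\epsilon_h.$$

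The terms containing $\bar\zeta$ cancel in $w_i$. Put $U_i=P(u_i'-(1-\omega)u_i'')/\omega$, so that $[U_i]\le C\nu$.

Since $U_i$ is supported on $J$, property (F3) shows that the event $\|U_i\|\le C\nu\sqrt{qs}$ is likely. Replace $U_i$ by zero outside this event. By (F1), we obtain

$$w_i=w^*+U_i+E_i,\qquad[U_i]\le C\nu,\qquad\|U_i\|\le Cr\ \text{ always},$$

and it is likely that $\|E_i\|\le C\epsilon_h/\omega\le Cr$. The $k$ passes use disjoint samples. Hence $U_1,\dots,U_k$ are independent, given Steps 1 and 2.

By Lemmas 2 and 3, the returned vector equals

$$\sum_{j=2}^k\binom kj^{-1}\sum_{i_1<\dots<i_j}B_j[w_{i_1},\dots,w_{i_j}]+V+E, \tag{14}$$

where $[V]\le C\delta$ and it is likely that $\|E\|\le C\omega\rho\chi^m$. On the likely event above, replacing each $w_i$ by $w^*+U_i$ changes the sum by at most

$$C(r/\rho)\,\epsilon_h/\omega=C\chi\epsilon_h\le C\epsilon_{h+1}.$$

Now expand by multilinearity. The terms containing only $w^*$ add up to the sum in (13). Every other term can be written as $AU_i$ for some $i$. Here $A$ is obtained from $B_j$ by fixing $j-1\ge1$ arguments, each equal to $w^*$ or to some $U_l$ with $l\ne i$. Thus $A$ is independent of $U_i$, and

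$$\|A\|\le(Cr/\rho)^{j-1}\le C\omega.$$

By (F2), $[AU_i]\le C\omega\nu=C\delta$. Let $u$ be the sum of $V$ and all these terms, with their coefficients from (14). By (13), it is likely that what remains has norm at most $C\epsilon_{h+1}$. □

### A.3 Proof of Theorem 3

We use Fano's inequality in the following form. Suppose $M$ equally likely hypotheses each have Kullback–Leibler divergence at most $K$ from a common distribution. Then no procedure identifies the true hypothesis with probability greater than $(K+\ln2)/\ln M$.

**Locating one variable.** For $i=1,\dots,p$, let

$$f_i(x)=\frac a2\|x\|^2-(\lambda-L\gamma)\sum_jx_j-(a+L)\gamma x_i.$$

The solution equals $\gamma$ in component $i$ and zero elsewhere, and all margins equal $\gamma$. Take $x_0=0$. The divergence from the model without the last term is at most $2\gamma^2/v^2$. Success with probability $3/4$ therefore requires

$$2\gamma^2/v^2\ge\tfrac34\ln p-\ln2\ge\tfrac14\ln p.$$

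This gives the first term in (3).

**The smoothness term.** Write $y=(x_2,\dots,x_s)$. Let $0<r\le\rho/513$ and $\beta=c_0\rho(r/\rho)^m$, and suppose $\beta\le\tau$. Take a maximal $2r$-separated set $\theta_1,\dots,\theta_M$ in the ball of radius $512r$ around $(\tau+\rho)\mathbf 1\in\mathbb R^{s-1}$. Comparing volumes gives $M\ge2^{8(s-1)}$.

For signs $\varepsilon_1,\dots,\varepsilon_M$ and an index $j$, define

$$f(x)=\frac a2\|x\|^2-\lambda\sum_{i=1}^sx_i-a\langle\theta_j,y\rangle-L\beta x_1\sum_{l=1}^M\varepsilon_l\,\psi\Big(\frac{x_1^2+\|y-\theta_l\|^2}{r^2}\Big).$$

The supports of the summands in the last term have disjoint interiors. So the derivative of order $i+1$ of that term has norm at most $CL\beta r^{-i}$ for $0\le i\le k+1$. It follows that its derivative of order $k+1$ is Hölder continuous with exponent $m-k$ and constant $CL\beta r^{-m}$. For small $c_0$, the Hessian of $f$ lies between $(L/2)I$ and $LI$, and $f\in\mathcal F^m$.

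The last term is linear within distance $r/2$ of $(0,\theta_j)$. The optimality conditions therefore give

$$x^*=(4\beta/3,\theta_j,0)\ \text{ if }\varepsilon_j=1,\qquad x^*=(0,\theta_j,0)\ \text{ if }\varepsilon_j=-1.$$

In both cases $\gamma_1\ge\beta$, and all other margins are at least $\tau$. The point $x_0=(0,(\tau+\rho)\mathbf 1,0)$ is within $\rho$ of $x^*$.

Choose $j$ and the signs uniformly and independently, and reveal the signs to the estimator. A sufficient statistic for $j$ is $Y=\theta_j+(4v/3)Z$, where $Z$ is standard normal. The posterior probabilities $p_l(Y)$ do not depend on the signs. So the probability of guessing $\varepsilon_j$ is at most

$$\frac12+\frac12\,\mathbb E\Big|\sum_lp_l(Y)\varepsilon_l\Big|\le\frac12+\frac12\Big(\mathbb E\sum_lp_l(Y)^2\Big)^{1/2}\le\frac12+\frac12\Big(\mathbb E\max_lp_l(Y)\Big)^{1/2}.$$

Success with probability $3/4$ thus implies that $j$ can be identified with probability at least $1/4$. By Fano's inequality,

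$$\frac{(512r)^2}{2v^2}\ge\tfrac14\ln M-\ln2\ge(2s-3)\ln2.$$

Hence $r\ge cv\sqrt s$. Choosing $r$ so that $\beta=\gamma$ gives the second term in (3) and completes part (a). Choosing $r$ to be a small multiple of $v\sqrt s$ gives part (b) with separation $c\Psi(s)$.

**The degeneracy term.** It remains to prove part (b) with separation $cv\sqrt{d/\ln d}$. The larger of the two separations then gives the stated sum, after $c$ is halved.

If $d$ is bounded by an absolute constant, compare the functions $\frac a2\|x\|^2-(\lambda+at)x_1$ for $t=0$ and $t=cv$. They have $x_1^*=t$, and their sample distributions are close in total variation when $c$ is small. So we may assume that $d$ is large.

We use Lemma 1 of Cai and Low [2], together with Bernstein's lower bound on the polynomial approximation of $|t|$. For every even $K\ge2$, these give symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ that have equal moments up to order $K$ and satisfy

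$$\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/K.$$

Take $K=2\lceil\ln d\rceil$, $B=\sqrt K/e$ and $\theta_{\max}=4vB/3$. Under prior $i\in\{0,1\}$, let the components of $\theta/\theta_{\max}\in\mathbb R^{d-1}$ be independent with law $\nu_i$.

Put $w=\mathbf 1/(4\sqrt{d-1})$ and $F(\theta)=\langle w,\theta_+\rangle$. The mean of $F$ under prior 1 exceeds its mean under prior 0 by at least $c\,\theta_{\max}\sqrt d/K$. Its variance under either prior is at most $\theta_{\max}^2$. Let $F_0$ be the midpoint of the two means. By Chebyshev's inequality, with probability tending to one as $d\to\infty$,

$$F(\theta)<F_0\ \text{ under prior 0},\qquad F(\theta)\ge F_0+cv\sqrt{d/\ln d}\ \text{ under prior 1}. \tag{15}$$

Write $y=(x_2,\dots,x_d)$ and define the quadratic function

$$f(x)=\frac a2\big(x_1+F_0-\langle w,y\rangle\big)^2+\frac a2\sum_{i\ge2}x_i^2-a\langle\theta,y\rangle-\lambda\sum_{i=1}^dx_i.$$

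Its Hessian lies between $(L/2)I$ and $LI$. The assumption on $v$ gives $\max\{\theta_{\max},F_0\}\le\tau$, so the optimality conditions yield the following solutions.

- If $F(\theta)\ge F_0$, then $x^*=(F(\theta)-F_0,\ \theta_+,\ 0)$.
- If $F(\theta)<F_0$, then $x^*=(0,\ (\theta+tw)_+,\ 0)$, where $t\in(0,F_0]$ solves $t=F_0-F(\theta+tw)$.

In both cases $|J|\le d$, all margins beyond the first $d$ equal $\tau$, and $\|x^*\|\le\rho$. We take $x_0=0$.

A sufficient statistic for $\theta$ is $\theta+(4v/3)Z$. After scaling, its components under prior $i$ are independent with the law $Q_i$ of $Bt+N(0,1)$, where $t\sim\nu_i$. By symmetry, the density of $Q_0$ is at least $e^{-B^2/2}$ times the standard normal density. Expanding both densities in Hermite polynomials and using the matched moments gives

$$\chi^2(Q_1\|Q_0)\le4e^{B^2/2}\sum_{j>K}\frac{B^{2j}}{j!}\le4e^{B^2/2-K}\le4d^{-1.8}.$$

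The divergence between the product laws is at most $(1+4d^{-1.8})^d-1$, which tends to zero. Together with (15), this shows that for large $d$ no estimator succeeds with probability $3/4$ on every instance. □
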